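# One separation suffices: Simons's theorem on multifunctions of type (NI)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a maximal monotone multifunction of type (NI) on a real Banach space, and let $g$ be proper, convex and lower semicontinuous. Simons gave criteria, involving Gossez's extension of $S$, for a point to lie in the graph of $S+\partial g$ or of $S^{-1}+(\partial g)^{-1}$. They require an interiority condition on $\operatorname{dom}g$ or $\operatorname{dom}g^*$, respectively, and the second also requires the subgradients of $g^*$ at the point to lie in the original space. We prove each criterion, with its hypotheses unchanged, by a single separation of two convex sets. We then recover his theorems that maximal monotone multifunctions of type (D) are of type (FP), and that those of type (ED) are of type (FPV) and strongly maximal.

## Introduction

The central result of Simons's paper [15] is its Theorem 5.1, which appears below as Theorem 2.2. It concerns a maximal monotone multifunction $S$ of type (NI) and a proper, convex, lower semicontinuous function $g$. Under a constraint qualification, it turns an inequality on the graph of Gossez's extension $\overline S$ into an inclusion for $S+\partial g$ or, with one further assumption on $\partial g^*$, for $S^{-1}+(\partial g)^{-1}$. The results of [15] on type (FP), type (FPV), strong maximality and coercivity all rest on it.

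The proof in [15] forms a partial inf-convolution of the Fitzpatrick function with $g(x)+g^*(x^*)$. It computes the conjugate by the bivariate Attouch–Brezis theorem of [18], applies Fenchel duality a second time, and finishes with the duality map of $E^*$. This machinery is needed there because the constraint qualification gives continuity of $g(x)+g^*(x^*)$ in only one of its two variables.

We obtain continuity in the other variable by first adding $\frac12\|\cdot\|^2$ to $g$, or to $g^*$. The ordinary sandwich theorem then applies. The hypothesis of the theorem forces the added term to vanish at the point that the sandwich theorem produces. No Attouch–Brezis theorem, sum theorem, variational principle or duality map is used.

This device is due, in reflexive spaces, to Borwein [2, 3]. He placed an affine function between the Fitzpatrick function and $-h(x)-h^*(-x^*)$, with $h=g+\frac12\|\cdot\|^2$, in order to prove surjectivity and sum theorems. The contribution of this note is to show that the device and its dual form prove both halves of Simons's theorem in an arbitrary Banach space.

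The consequences concerning type (FP), type (FPV) and strong maximality have other proofs. The original ones [14] use a minimax theorem. The later treatments of Voisei–Zălinescu [20] and Simons [17] start from formally weaker hypotheses, and rely on an iterative approximation argument and on sum theorems of Attouch–Brezis type. The closest in method is [17, Appendix 2], which handles type (FP) by Rockafellar's formula for the conjugate of a sum followed by Fenchel duality. It deals with a weak\* compact constraint set rather than a general $g$.

Section 1 contains the notation and the sandwich theorem. Section 2 contains the whole proof of the main theorem. Section 3 explains how to check its hypothesis for multifunctions of type (D) or (ED), and Sections 4 and 5 give the applications, using Simons's choices of $g$. The results of [15] on local boundedness, on the interior and closure of the domain in its Section 3, and on multifunctions with bounded range are independent of this theorem, and we do not treat them.

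## 1. The Fitzpatrick function and the sandwich theorem

Throughout, $E$ is a nonzero real Banach space, and $x\mapsto\widehat x$ is the canonical map of $E$ into $E^{**}$. On any normed space we write $j:=\frac12\|\cdot\|^2$, so that $j^*=j$. For a function $f$ on $E$, the biconjugate $f^{**}:=(f^*)^*$ is defined on $E^{**}$. The indicator function of a set $C$ is $\mathbb I_C$.

We use two textbook facts about a proper, convex, lower semicontinuous function $f$ on a Banach space (see [22, Sections 2.2 and 2.3]). First, $f$ is continuous on $\operatorname{int}\operatorname{dom}f$. Second, $f^*$ is proper and $f^{**}(\widehat x)=f(x)$ for all $x$, so that
$$x^*\in\partial f(x)\iff\widehat x\in\partial f^*(x^*).\tag{1}$$

We also note that if $f$ is a convex function from a normed space into $]-\infty,\infty]$ and $f(0)\in\mathbb R$, then
$$f+j\ge f(0)\quad\Longrightarrow\quad f\ge f(0).\tag{2}$$
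Indeed, for $0<t<1$ we have $f(0)\le f(tx)+j(tx)\le(1-t)f(0)+tf(x)+t^2j(x)$. Hence $f(0)\le f(x)+tj(x)$, and we let $t\to0$.

Let $S\colon E\rightrightarrows E^*$ be maximal monotone, with graph $G(S)$, domain $D(S)$ and range $R(S)$. For $(\xi^{**},\xi^*)\in E^{**}\times E^*$, put
$$m_S(\xi^{**},\xi^*):=\inf_{(s,s^*)\in G(S)}\langle s^*-\xi^*,\widehat s-\xi^{**}\rangle.$$
*Gossez's extension* $\overline S\colon E^{**}\rightrightarrows E^*$ [8] has graph $G(\overline S):=\{m_S\ge0\}$. One says that $S$ is *of type (NI)* [12] if $m_S\le0$ everywhere. Maximality means that
$$(\widehat v,v^*)\in G(\overline S)\iff(v,v^*)\in G(S).\tag{3}$$
Thus $m_S(\widehat x,x^*)$ is zero for $(x,x^*)\in G(S)$ and negative for all other $(x,x^*)\in E\times E^*$. It follows that the *Fitzpatrick function* [5]
$$\varphi_S(x,x^*):=\sup_{(s,s^*)\in G(S)}\big[\langle s,x^*\rangle+\langle x,s^*\rangle-\langle s,s^*\rangle\big]=\langle x,x^*\rangle-m_S(\widehat x,x^*)$$
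is convex and satisfies
$$\varphi_S(x,x^*)\ge\langle x,x^*\rangle,\quad\text{with equality on }G(S).\tag{4}$$
In particular, $\varphi_S$ is finite on the convex hull $\operatorname{co}G(S)$.

Our tool is the sandwich form of Rockafellar's version of Fenchel duality [11]. We include its standard proof.

**Theorem 1.1.** *Let $F$ be a normed space, and let $f,k\colon F\to\,]-\infty,\infty]$ be convex with $f+k\ge0$. Suppose that $k$ is bounded above near some $z_0\in\operatorname{dom}f$. Then there exist $z^*\in F^*$ and $\alpha\in\mathbb R$ such that $-k\le z^*-\alpha\le f$ on $F$.*

**Proof.** The nonempty convex sets $\{(z,t):t\ge f(z)\}$ and $\{(z,t):t<-k(z)\}$ are disjoint, and the second has an interior point. So there exist $(z^*,\beta)\ne(0,0)$ and $\alpha$ such that $\langle z,z^*\rangle-\beta t$ is at most $\alpha$ on the first set and at least $\alpha$ on the second. Letting $t\to\infty$ in the first shows that $\beta\ge0$. If $\beta=0$ then $z^*$ has a local minimum at $z_0$, so $z^*=0$, which is excluded. Now divide by $\beta$. $\square$

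## 2. Sums and parallel sums for type (NI)

Lemma 2.1 is the only place where the sandwich theorem and type (NI) are used. It will be applied once in each half of Theorem 2.2.

**Lemma 2.1.** *Let $S\colon E\rightrightarrows E^*$ be maximal monotone of type (NI), let $h\colon E\to\,]-\infty,\infty]$ be proper and convex, and let $(x_0,x_0^*)\in\operatorname{co}G(S)$. Suppose that $h$ is bounded above near $x_0$ and $h^*$ is bounded above near $-x_0^*$. Then there exists $(\xi^{**},\xi^*)\in G(\overline S)$ such that*
$$h^*(-\xi^*)+h^{**}(\xi^{**})+\langle\xi^*,\xi^{**}\rangle=0,\tag{5}$$
*all three terms being finite.*

**Proof.** Let $k(x,x^*):=h(x)+h^*(-x^*)$. By (4) and the Fenchel–Young inequality, $\varphi_S+k\ge0$. Theorem 1.1 gives $(\xi^*,\xi^{**})\in E^*\times E^{**}$ and $\alpha\in\mathbb R$ such that, for all $(x,x^*)\in E\times E^*$,
$$-h(x)-h^*(-x^*)\le\langle x,\xi^*\rangle+\langle x^*,\xi^{**}\rangle-\alpha\le\varphi_S(x,x^*).$$
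Taking suprema in the left inequality gives $h^*(-\xi^*)+h^{**}(\xi^{**})\le-\alpha$. Neither term is $-\infty$, since $h$ and $h^*$ are proper, so both are finite. By (4), the right inequality restricted to $G(S)$ says that $\langle\xi^*,\xi^{**}\rangle-\alpha\le m_S(\xi^{**},\xi^*)$. Consequently,
$$0\le h^*(-\xi^*)+h^{**}(\xi^{**})+\langle\xi^*,\xi^{**}\rangle\le\langle\xi^*,\xi^{**}\rangle-\alpha\le m_S(\xi^{**},\xi^*)\le0,$$
where the first inequality is Fenchel–Young and the last is type (NI). Equality holds throughout, which gives both assertions. $\square$

**Theorem 2.2** (Simons [15, Theorem 5.1]). *Let $S\colon E\rightrightarrows E^*$ be maximal monotone of type (NI), let $g\colon E\to\,]-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $(w,w^*)\in E\times E^*$.*

(a) *Suppose that $\operatorname{co}D(S)\cap\operatorname{int}\operatorname{dom}g\ne\emptyset$ and that, for all $(\xi^{**},\xi^*)\in G(\overline S)$,*
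$$\langle\xi^*-w^*,\xi^{**}-\widehat w\rangle+g^{**}(\xi^{**})\ge g(w).\tag{6}$$
*Then $w^*\in(S+\partial g)(w)$.*

(b) *Suppose that $\operatorname{co}R(S)\cap\operatorname{int}\operatorname{dom}g^*\ne\emptyset$, that $\partial g^*(w^*)\subset\widehat E$ and that, for all $(\xi^{**},\xi^*)\in G(\overline S)$,*
$$\langle\xi^*-w^*,\xi^{**}-\widehat w\rangle+g^*(\xi^*)\ge g^*(w^*).\tag{7}$$
*Then $w\in\big(S^{-1}+(\partial g)^{-1}\big)(w^*)$.*

**Proof.** Replace $G(S)$ by $G(S)-(w,w^*)$, and replace $g$ by $g(\cdot+w)$ in (a) and by $g-w^*$ in (b). This reduces both parts to the case $(w,w^*)=(0,0)$.

(a) Let $h:=g+j$. Adding the Fenchel–Young inequalities for $g$ and $j$ gives
$$h^*(u^*+y^*)\le g^*(u^*)+j(y^*)\qquad(u^*,y^*\in E^*).$$
Fixing $u^*\in\operatorname{dom}g^*$, we see that $h^*$ is bounded above on bounded sets. Taking conjugates, we see that $h^{**}\ge g^{**}+j$.

Choose $(x_0,x_0^*)\in\operatorname{co}G(S)$ with $x_0\in\operatorname{int}\operatorname{dom}g$. Since $h$ is continuous at $x_0$, Lemma 2.1 supplies $(\xi^{**},\xi^*)\in G(\overline S)$. By Fenchel–Young, (5) and (6), for all $x\in E$,
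$$g(x)+j(x)+\langle x,\xi^*\rangle\ \ge\ -h^*(-\xi^*)\ =\ h^{**}(\xi^{**})+\langle\xi^*,\xi^{**}\rangle\ \ge\ g(0)+j(\xi^{**}).$$
The middle terms are finite, so $g(0)$ is finite. Setting $x=0$ now gives $\xi^{**}=0$, and so $\xi^*\in S(0)$ by (3). Applying (2) to $g+\xi^*$ gives $-\xi^*\in\partial g(0)$. Hence $0\in(S+\partial g)(0)$.

(b) Let $h(x):=\inf_{y\in E}[g(y)+j(x+y)]$. This function is convex and, as we see by fixing $y\in\operatorname{dom}g$, bounded above on bounded sets. The substitution $z=x+y$ gives
$$h^*(-x^*)=\sup_{y,z\in E}\big[\langle y,x^*\rangle-g(y)-\langle z,x^*\rangle-j(z)\big]=g^*(x^*)+j(x^*).$$
In particular $h^*\not\equiv\infty$, so $h$ is real-valued.

Choose $(x_0,x_0^*)\in\operatorname{co}G(S)$ with $x_0^*\in\operatorname{int}\operatorname{dom}g^*$. Since $h^*$ is continuous at $-x_0^*$, Lemma 2.1 supplies $(\xi^{**},\xi^*)\in G(\overline S)$. By Fenchel–Young, (5) and (7), for all $x^*\in E^*$,
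$$g^*(x^*)+j(x^*)+\langle x^*,\xi^{**}\rangle\ \ge\ -h^{**}(\xi^{**})\ =\ h^*(-\xi^*)+\langle\xi^*,\xi^{**}\rangle\ \ge\ g^*(0)+j(\xi^*).$$
As before, $g^*(0)$ is finite, and setting $x^*=0$ gives $\xi^*=0$. By (2), $-\xi^{**}\in\partial g^*(0)\subset\widehat E$, so $\xi^{**}=\widehat v$ for some $v\in E$. Then $0\in S(v)$ by (3), and $0\in\partial g(-v)$ by (1). Hence $0=v+(-v)\in\big(S^{-1}+(\partial g)^{-1}\big)(0)$. $\square$

**Remark 2.3.** We claim no novelty for Lemma 2.1, which is Borwein's argument with the solution allowed to lie in $E^{**}\times E^*$. The case $h=j$ goes back to Gossez [8] for type (D), and is derived from Fenchel duality in [20, Proposition 2]. Rocco and Martínez-Legaz [10] relate Fenchel duality to surjectivity for sums of general operators of type (D). The simplification lies in the two choices of $h$, for which the lemma alone gives Theorem 2.2.

## 3. Passing to the limit: type (D) and type (ED)

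The applications have hypotheses on $G(S)$, while (6) and (7) concern $G(\overline S)$. The following classes, from [8] and [13], allow us to pass from one to the other.

Let $\mathcal{CLB}(E)$ be the set of convex functions $E\to\mathbb R$ that are bounded on bounded sets. Let $\mathcal T_{\mathcal{CLB}}$ be the weakest topology on $E^{**}$ for which $f^{**}$ is continuous for every $f\in\mathcal{CLB}(E)$.

**Definition 3.1.** A maximal monotone $S$ is *of type (D)* if, for each $(\xi^{**},\xi^*)\in G(\overline S)$, there is a bounded net $\{(s_\gamma,s_\gamma^*)\}$ in $G(S)$ with $\widehat{s_\gamma}\to\xi^{**}$ in $w(E^{**},E^*)$ and $s_\gamma^*\to\xi^*$ in norm. It is *of type (ED)* if, for each such point, there is a net in $G(S)$ with $\widehat{s_\gamma}\to\xi^{**}$ in $\mathcal T_{\mathcal{CLB}}$ and $s_\gamma^*\to\xi^*$ in norm.

The norm of $E$ and the elements of $E^*$ belong to $\mathcal{CLB}(E)$. Therefore a $\mathcal T_{\mathcal{CLB}}$-convergent net is eventually bounded and weak\* convergent, and type (ED) implies type (D). For a net of either kind,
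$$\langle s_\gamma^*-y^*,\widehat{s_\gamma}-y^{**}\rangle\to\langle\xi^*-y^*,\xi^{**}-y^{**}\rangle\qquad\text{for all }(y^{**},y^*)\in E^{**}\times E^*.\tag{8}$$
Taking $(y^{**},y^*)=(\xi^{**},\xi^*)$ shows that $m_S\le0$ on $G(\overline S)$. Since $m_S<0$ elsewhere, type (D) implies type (NI).

In view of (8), the net formulation in [15, Theorem 6.6] follows at once from Theorem 2.2. We record the special case [15, Corollary 6.7], for use in Section 5.

**Corollary 3.2.** *Let $S$ be maximal monotone, let $g$ be proper, convex and lower semicontinuous on $E$, and let $(w,w^*)\in E\times E^*$.*

(a) *If $S$ is of type (ED), $g\in\mathcal{CLB}(E)$, and $\langle s-w,s^*-w^*\rangle+g(s)\ge g(w)$ on $G(S)$, then $w^*\in(S+\partial g)(w)$.*

(b) *If $S$ is of type (D), $g^*$ is finite on $E^*$, $\partial g^*(w^*)\subset\widehat E$, and $\langle s-w,s^*-w^*\rangle+g^*(s^*)\ge g^*(w^*)$ on $G(S)$, then $w\in\big(S^{-1}+(\partial g)^{-1}\big)(w^*)$.*

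**Proof.** The interiority conditions of Theorem 2.2 hold trivially. Along a net from Definition 3.1, we have $g(s_\gamma)=g^{**}(\widehat{s_\gamma})\to g^{**}(\xi^{**})$ in (a), and $g^*(s_\gamma^*)\to g^*(\xi^*)$ in (b). Together with (8), this gives (6) and (7), respectively. $\square$

## 4. Local maximality: type (FPV) and type (FP)

Type (FP) comes from [6], and type (FPV) from [7] and [19].

**Definition 4.1.** A maximal monotone $S$ is *of type (FPV)* if $(w,w^*)\in G(S)$ whenever $U\subset E$ is open and convex, $U$ meets $D(S)$, $w\in U$, $w^*\in E^*$, and
$$\langle s-w,s^*-w^*\rangle\ge0\tag{9}$$
for all $(s,s^*)\in G(S)$ with $s\in U$. It is *of type (FP)* if $(w,w^*)\in G(S)$ whenever $U\subset E^*$ is open and convex, $U$ meets $R(S)$, $w\in E$, $w^*\in U$, and (9) holds for all $(s,s^*)\in G(S)$ with $s^*\in U$.

**Theorem 4.2** (Simons [14], [15, Theorem 7.2]). *Let $S\colon E\rightrightarrows E^*$ be maximal monotone.*

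(a) *If $S$ is of type (ED), then it is of type (FPV).*

(b) *If $S$ is of type (D), then it is of type (FP).*

**Proof.** In each part, let $U$, $w$ and $w^*$ be as in Definition 4.1.

(a) Pick $\tau\in U\cap D(S)$, and let $d\in\mathcal{CLB}(E)$ be the distance to the segment $[w,\tau]$. By compactness, $\{d<2\varepsilon\}\subset U$ for some $\varepsilon>0$. Let $g$ be the indicator function of $\{d\le\varepsilon\}$. Then $w,\tau\in\operatorname{int}\operatorname{dom}g$, $\partial g(w)=\{0\}$, and $g^{**}\ge0=g(w)$.

To check (6), let $(\xi^{**},\xi^*)\in G(\overline S)$ with $g^{**}(\xi^{**})<\infty$. For every $n\ge1$ we have $n(d-\varepsilon)\le g$, hence $n(d^{**}-\varepsilon)\le g^{**}$. Thus $d^{**}(\xi^{**})\le\varepsilon$. Along a net given by type (ED), $d(s_\gamma)\to d^{**}(\xi^{**})$, so eventually $s_\gamma\in U$. Now (9) and (8) give (6), and Theorem 2.2(a) yields $w^*\in S(w)+\partial g(w)=S(w)$.

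(b) Pick $\tau^*\in U\cap R(S)$ and $\varepsilon>0$ such that
$$B:=[w^*,\tau^*]+\{x^*\in E^*:\|x^*\|\le\varepsilon\}\subset U.$$
Let $g(x):=\max\langle x,B\rangle$. Since $B$ is convex and weak\* compact, $g^*=\mathbb I_B$. So $\tau^*\in\operatorname{int}\operatorname{dom}g^*$ and $\partial g^*(w^*)=\{0\}$.

To check (7), let $(\xi^{**},\xi^*)\in G(\overline S)$ with $\xi^*\in B$. Along a net given by type (D), eventually $s_\gamma^*\in U$, so (9) and (8) give (7). By (1), $(\partial g)^{-1}(w^*)=\{0\}$, and Theorem 2.2(b) yields $w\in S^{-1}(w^*)$. $\square$

**Remark 4.3.** Types (NI), (D), (ED) and (FP) are now known to coincide for maximal monotone multifunctions [9, 16, 1]. We have neither used nor reproved these equivalences. Some hypothesis beyond maximality is needed in Theorem 4.2(a): building on Yang's counterexample to the sum conjecture [21], Boţ [4] has constructed a maximal monotone operator that is not of type (FPV).

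## 5. Strong maximality and full domain

The remaining applications are [15, Theorems 8.2 and 9.3], and we follow the deductions given there. A multifunction that satisfies the conclusions of both (a) and (b) below is called *strongly maximal*.

**Theorem 5.1.** *Let $S\colon E\rightrightarrows E^*$ be maximal monotone.*

(a) *Let $S$ be of type (ED), $w\in E$, and $C\subset E^*$ be nonempty, convex and weak\* compact. If each $(s,s^*)\in G(S)$ satisfies (9) for some $w^*\in C$, then $S(w)\cap C\ne\emptyset$.*

(b) *Let $S$ be of type (D), $w^*\in E^*$, and $C\subset E$ be nonempty, convex and weakly compact. If each $(s,s^*)\in G(S)$ satisfies (9) for some $w\in C$, then $S^{-1}(w^*)\cap C\ne\emptyset$.*

*In particular, if $S$ is of type (ED), then it is strongly maximal.*

**Proof.** (a) The function $g(x):=\max\langle w-x,C\rangle$ belongs to $\mathcal{CLB}(E)$, and $\langle s-w,s^*\rangle+g(s)\ge0=g(w)$ on $G(S)$. Corollary 3.2(a), applied at $(w,0)$, gives $v^*\in S(w)$ with $-v^*\in\partial g(w)$. The last inclusion says that $\langle y,v^*\rangle\le\max\langle y,C\rangle$ for all $y\in E$, so $v^*\in C$.

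(b) Let $g:=\mathbb I_{-C}+w^*$. Then $g^*(x^*)=\max\langle C,w^*-x^*\rangle$ is finite, and $\langle s,s^*-w^*\rangle+g^*(s^*)\ge0=g^*(w^*)$ on $G(S)$. Any $y^{**}\in\partial g^*(w^*)$ satisfies $\langle y^*,y^{**}\rangle\le\max\langle-C,y^*\rangle$ for all $y^*\in E^*$. It therefore lies in the convex, weak\* compact set $-\widehat C\subset\widehat E$. Corollary 3.2(b), applied at $(0,w^*)$, gives $v\in S^{-1}(w^*)$ with $w^*\in\partial g(-v)$. Then $-v\in\operatorname{dom}g=-C$, so $v\in C$. $\square$

**Theorem 5.2.** *Let $S\colon E\rightrightarrows E^*$ be maximal monotone of type (ED). Suppose that for each $w\in E$ there is $K\ge0$ such that $\langle s-w,s^*\rangle\ge0$ whenever $(s,s^*)\in G(S)$ and $\|s^*\|>K$. Then $D(S)=E$.*

**Proof.** Given $w$, let $g:=K\|\cdot-w\|$. Considering the cases $\|s^*\|>K$ and $\|s^*\|\le K$, we see that $\langle s-w,s^*\rangle+g(s)\ge0=g(w)$ on $G(S)$. Corollary 3.2(a) gives $0\in(S+\partial g)(w)$, so $w\in D(S)$. $\square$
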